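# Unary Predicates versus Pair Embeddings: Nearly Tight Bounds for Relational GNN Policies in Grid Navigation

Claude

*Autonomous unpublished manuscript*

## Abstract

The R-GNN[$t$] architecture of Ståhlberg, Bonet, and Geffner strengthens relational GNNs by embedding pairs of objects. Its authors suggest that new unary predicates, obtained from cycles in the state, might make the pairs unnecessary. We bound what this can achieve on their own example, navigation in an $n\times n$ grid encoded by coordinates.

Consider networks that embed single objects, with dimension $k$, $L$ layers, and aggregation by exact maxima or $p$-bit sums, where $p\ge\log n$. We allow identifiers, counts of bounded-size patterns, shortest closed walks of any length in fixed regular languages, and any fixed program of recursive first-order unary predicates. There is a distribution of solvable instances on which every such network with $kLp\le n/\mathrm{polylog}(n)$ has coverage at most $1/n$.

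With max aggregation and weights that depend on $n$, this is tight up to logarithmic factors: a plain R-GNN of constant dimension solves all solvable instances with $O(n\log^2 n)$ layers. Under the same conventions, R-GNN[2] computes optimal values with constant dimension and $O(\log^2 n)$ layers, whereas for R-GNN[1] without identifiers $\Theta(n)$ layers are necessary and sufficient.

## Introduction

A general policy selects actions in a whole class of planning instances, and is often represented by a value function computed by a relational graph neural network (R-GNN). Ståhlberg, Bonet, and Geffner (2025) extend these networks to a family R-GNN[$t$] that embeds pairs of objects and composes them. Their guiding example is Navig-xy, where a robot crosses a grid with obstacles and the objects are the coordinates rather than the cells. They argue that plain R-GNNs lack the expressive power for this domain, and they construct an R-GNN[1] for its optimal value function. That construction spends a layer or more per plan step, hence $\Omega(n^2)$ layers on $n\times n$ grids. They end by reporting no experimental gain from $t>1$, and by proposing unary predicates derived from cycles as a cheaper alternative to pairs.

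The usual way to assess such a proposal is to look for states that a network cannot tell apart. This does not work here. The successor relations identify every coordinate, so color refinement already separates all Navig-xy states. What is at stake is the size of the network, and any lower bound on it must survive predicates that inspect the entire grid.

In this paper, we prove such a bound. It applies to networks that embed only single objects, even when they receive identifiers, counts of bounded-size patterns, cycle features given by fixed automata, and unary predicates defined by fixed recursive first-order rules. Maxima may be computed exactly, while sums are limited to $p$ bits. We also determine the depth of R-GNN[1] up to a constant factor, and show that $t=2$ reduces it to polylogarithmic.

| Architecture | Lower bound | Construction with $k=O(1)$ |
|---|---|---|
| Single objects, with the features above | Coverage above $1/n$ needs $kLp>n/\log^{O(1)}n$ (Theorem 3) | Plain R-GNN solves all solvable instances, $L=O(n\log^2 n)$ (Theorem 8) |
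| R-GNN[1], no identifiers | Solving all solvable instances needs $L>n/12-2$ (Theorem 10) | Optimal values, $L=n+O(\log^2 n)$ (Theorem 9) |
| R-GNN[2] | – | Optimal values, $L=O(\log^2 n)$ (Theorem 9) |

The constructions use max aggregation, ReLU MLPs of constant size, integers of $O(\log n)$ bits, and weights that depend on $n$. The main ingredient of the first bound is a maze in which the correct turn at a fork is the parity of $n^2/\mathrm{polylog}(n)$ small conjunctions.

After related work and background, we define the networks with unary features and prove the lower bound. We then show that it is nearly tight, turn to pair embeddings, and conclude.

## Related Work

**Expressivity in planning.** R-GNNs were introduced for general policies by Ståhlberg, Bonet, and Geffner (2022). Horčík and Šír (2024) and Drexler et al. (2024) look for indistinguishable states in benchmarks, and Khandelwal and Sheth (2026) construct such states for every Weisfeiler-Leman dimension. Zhou et al. (2023) prove a hierarchy for distance-restricted pair networks, which resemble R-GNN[$t$]. Pattern counts are a standard way to add expressive power (Barceló et al. 2021). These results concern which inputs can be distinguished.

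**Depth and width.** Loukas (2020) derives worst-case depth-width bounds for GNNs with identifiers from distributed computing. The closest result to ours is by Rohatgi et al. (2024), who separate node embeddings from edge embeddings. In particular, they use set disjointness to obtain a task on the complete graph for which depth times node memory is $\Omega(n)$. The bottleneck that we exploit is the same. However, set disjointness is expressed by a first-order formula, so that argument does not survive the features allowed here. Our bound does, holds on average, and concerns the success of a policy in a given domain.

**Circuits and parallel algorithms.** We use the multiparty discrepancy bound of Babai, Nisan, and Szegedy (1992), with the distribution of terms among players due to Håstad and Goldmann (1991), and the Fourier bound of Tal (2017). Ajtai (1983) used parity against monadic quantification, and Lovett and Srinivasan (2011) combined multiparty bounds with constant-depth circuits. Our parity maze counts by rotating tracks, an idea known from computation on cylinders (Hansen, Miltersen, and Vinay 2006); we need it in the plane and in nearly linear area. The upper bounds adapt Borůvka's algorithm, Euler tours (Tarjan and Vishkin 1985), nested dissection (Pan and Reif 1989), and the skewed layout of Cannon (1969).

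## Background

### The Navig-xy Domain

An instance of size $n$ has *columns* $x_0,\dots,x_{n-1}$ and *rows* $y_0,\dots,y_{n-1}$ as objects. A state contains the atoms $\text{Succ-x}(x_i,x_{i+1})$ and $\text{Succ-y}(y_j,y_{j+1})$, an atom $\text{Cell}(x_i,y_j)$ for every cell, and $\text{Blocked}(x_i,y_j)$ for every obstacle. Atoms $\text{At}$ and $\text{At}_g$ mark the free cells of the robot and the goal. The robot moves between adjacent free cells, and $V^*(S)$ is its distance to the goal.

The policy of a value function $V$ moves to a successor of least value, breaking ties by a fixed order on the directions. Our results hold whether or not visited successors are excluded, and we impose no step limit. In both variants, **a successful run never repeats a cell**. The *coverage* on a distribution of instances is the probability of reaching the goal. Logarithms are in base 2.

### R-GNN and R-GNN[$t$]

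An R-GNN keeps an embedding in $\mathbb R^k$ for each object, initially zero. In each of $L$ layers, every true atom sends a message to each of its arguments. The message depends on the predicate, the argument position, and the embeddings of all the arguments. Each object aggregates its messages and updates its embedding. The value $V(S)$ is a function of the sum of the final embeddings.

R-GNN[$t$] is an R-GNN whose objects are the pairs $\langle o,o'\rangle$. Each atom $P(o,o')$ becomes
$$P(\langle o,o\rangle,\langle o,o'\rangle,\langle o',o\rangle,\langle o',o'\rangle).$$
The diagonal pairs are marked, and the readout sums over them. Let $R_1$ relate objects that occur in a common atom, and let $R_t=R_{t-1}\circ R_{t-1}$. For $t\ge1$, every triple with $(o,o'),(o',o'')\in R_t$ generates an additional atom
$$\triangle(\langle o,o'\rangle,\langle o',o''\rangle,\langle o,o''\rangle).$$
In Navig-xy, $R_1$ consists of the row-column pairs in both orders, and the pairs of equal or consecutive coordinates. The relation $R_2$ contains all pairs.

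## Networks with Unary Features

Some restriction on unary features is unavoidable, since a feature could be $V^*(S)$ itself. We allow the following.

**Definition 1 (Extensions).** An *extension* consists of three items, fixed independently of $n$.

1. A finite list of nondeterministic finite automata. A step from $o$ to $o'$ can be labeled by $R$, $R^{-1}$, $\neg R$, or $\neg R^{-1}$, for a binary domain predicate $R$, if that literal holds for $(o,o')$. For each automaton, the *cycle feature* of $o$ is the length of a shortest closed walk from $o$ whose label sequence is accepted, or $\infty$ if there is none. The *cycle predicate* says that this length is finite.
2. A stratified program of rules $P(u)\leftarrow\psi(u)$ with unary heads and least fixed-point semantics, as in PDDL axioms (Thiébaux, Hoffmann, and Nebel 2005). The bodies are first-order formulas with any number of variables. They may use domain, cycle, and derived predicates, and state-independent relations such as order and arithmetic.
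3. An integer $q\ge1$, the number of cells that a message may read.

**Definition 2 (Object Networks).** An *object network* for size $n$ over an extension has parameters $k,L\ge1$ and $p\ge\log n$. It maintains a *history*, which initially contains the positions of the robot and the goal, all cycle features, and all derived atoms. Each of $L$ layers appends at most $2nk$ *aggregates*, that is, $k$ per object.

For each aggregate, the preceding history determines a finite family of messages. Each message is an arbitrary function of the status, free or blocked, of at most $q$ specified cells. The aggregate is one of the following:

- the maximum of messages in $\mathbb R\cup\{-\infty\}$;
- the sum of integer messages whose absolute values total at most $2^p$.

The value $V(S)$ is an arbitrary function of the final history.

The model allows identifiers, global readouts, and MLPs of any size. One layer can count, for every object, the occurrences of any pattern on at most $\sqrt q$ objects.

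Plain R-GNNs with max aggregation are object networks with $q=1$ and $p=\log n$, even with exact real embeddings. So is R-GNN[0]: the embedding of a pair $\langle o,o'\rangle$ is determined by the earlier embeddings of $\langle o,o\rangle$ and $\langle o',o'\rangle$, the robot and goal positions, and at most one cell. Smooth maximum is covered when it is computed as a maximum $\mu$ followed by a sum of the terms $e^{m_i-\mu}$, rounded to $p-O(\log n)$ bits.

**Theorem 3 (Coverage of Object Networks).** *For every extension there is a constant $c$ with the following property. For all sufficiently large $n$, there is a distribution over solvable instances of size $n$ on which every object network over that extension with*
$$kLp\le n/\log^c n$$
*has coverage at most $1/n$.*

The distribution does not depend on the network. By averaging, the theorem therefore also holds with random features drawn once per episode.

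## Proof of the Lower Bound

We first build mazes whose forks compute parities. We then make the cycle features constant, and finally show that the rest of the network cannot predict the parities.

### Parity in Nearly Linear Area

A *template* is a grid whose cells are free, blocked, or labeled by a Boolean literal. Under an assignment, a labeled cell is free iff its literal is true. A *room* for a Boolean function $f$ is a square template whose border is blocked except for two free *doors*, on its left and right sides, that are connected iff $f=1$. A room can be enlarged by padding it and prolonging its doors. A *wire* is a corridor of free cells, separated from other corridors by blocked cells.

**Lemma 4 (Parity of Rooms).** *There is a constant $C$ such that, if $f_1,\dots,f_K$ and their negations have rooms of side $s\ge K$, then $f_1\oplus\dots\oplus f_K$ and its negation have rooms of side at most $C\sqrt K\,s$.*

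*Proof.* Take junctions $u_{i,b}$ for $0\le i\le K$ and $b\in\mathbb Z_4$. Wire $u_{0,0}$ to $u_{0,1}$, and $u_{0,2}$ to $u_{0,3}$. In stage $i$, connect each $u_{i-1,b}$ to $u_{i,b}$ through a room for $\neg f_i$, and to $u_{i,b+1}$ through a room for $f_i$.

Under any assignment, the passable rooms of stage $i$ form the matching $b\mapsto b+f_i$. If $w=\sum_i f_i$, the last four junctions are thus connected exactly in the pairs $\{w,w+1\}$ and $\{w+2,w+3\}$. Hence $u_{K,1}$ is connected to $u_{K,2}$ iff $w$ is odd, and to $u_{K,0}$ iff $w$ is even.

Draw the stages from left to right along four horizontal tracks, each stage as follows:

```
┌───────────────────────────┐
│            0 ──┬──[¬f]────┴── 0
│                └──[ f]────┐
│  earlier   1 ──┬──[¬f]────┴── 1
│  stages        └──[ f]────┐
│            2 ──┬──[¬f]────┴── 2
│                └──[ f]────┐
│            3 ──┬──[¬f]────┴── 3
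│                └──[ f]────┐
└───────────────────────────┘
```

The wire from track 3 to track 0 goes around all earlier stages. These $K$ wires are nested, so there are no crossings, and they add $O(K)$ rows and columns. Since $K\le s$, the drawing is a strip of height $O(s)$ and length $O(Ks)$. A vertical line between two stages meets only horizontal wires.

Cut the strip along such lines into at most $\lceil\sqrt K\rceil$ pieces of at most $\lceil\sqrt K\rceil$ stages. Stack the pieces, rotating every second one by 180 degrees. Reconnect the cut wires with nested U-turns, alternately on the right and the left, using $O(s)$ more columns. The result has height and width $O(\sqrt K s)$. The ends of the tracks lie on its outside, so either pair of terminals can be wired to the doors. ∎

For a constant $\kappa\ge2$, the *generalized inner product* with $M$ *terms* is
$$G_M(z)=\bigoplus_{a=1}^{M}\ \bigwedge_{j=1}^{\kappa}z_{a,j}.$$
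The variables with second index $j$ form *group $j$*.

**Lemma 5 (Inner Product Rooms).** *There are constants $\gamma$ and $C_\kappa\ge1$ such that, for $M=2^h\ge2$, both $G_M$ and $\neg G_M$ have rooms of side at most $C_\kappa h^\gamma\sqrt M$.*

*Proof.* A term has a room of constant size with its literals in series, and its negation has one with the negated literals in parallel. Lemma 4 then gives the cases $h\le2$ for a suitable $C_\kappa$.

For $h\ge3$, let $h'=\lceil 2h/3\rceil\le 4h/5$ and $K=2^{h-h'}\le2^{h'/2}$. Split the terms into $K$ sets of size $2^{h'}$. By induction and padding, their parities and the negations have rooms of side $\lfloor C_\kappa h'^\gamma2^{h'/2}\rfloor\ge K$. Lemma 4 gives side at most $C(4/5)^\gamma C_\kappa h^\gamma2^{h/2}$. Choose $\gamma\ge1$ with $C(4/5)^\gamma\le1$. ∎

### The Instances

Let $\kappa=q+1$ and $r=\lceil\log n\rceil+1$, and let $g_1,\dots,g_r$ be copies of $G_M$ on disjoint variables. Place *forks* $v_1,\dots,v_r$ and the goal $v_{r+1}$ from left to right. The upper neighbor of $v_i$ leads to a room for $g_i$, and the lower neighbor to a room for $\neg g_i$. Behind the rooms, the two corridors merge and enter $v_{i+1}$ from the left. All other cells are blocked, and the robot starts at $v_1$.

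By Lemma 5, this template fits in an $n\times n$ grid for a power of two
$$M=\Omega\bigl(n^2/\log^{2\gamma+2}n\bigr).\tag{1}$$
Every assignment gives a solvable instance.

The *probe states* are the $2r$ states with the robot on the upper or lower neighbor of a fork. Given a network, let $e_i=1$ if its policy prefers the upper neighbor of $v_i$ to the lower one, and $e_i=0$ otherwise. A successful run is a simple path. It therefore reaches $v_i$ before either of these neighbors, and leaves it toward the passable room. Thus
$$\text{success implies } e_i=g_i\text{ for all }i.\tag{2}$$

### Making the Cycle Features Constant

**Lemma 6 (Freezing).** *One can fix $O(rn^{3/2})$ variables so that no cycle feature of a probe state depends on the remaining variables.*

*Proof.* For a probe state and an automaton, form the product multigraph on pairs (object, automaton state). It has $N=O(n)$ vertices, and the presence of each labeled edge depends on at most one variable. Each finite cycle feature is the length of a shortest path in such a graph. Count $\infty$ as a number exceeding all these $N$, and choose an assignment $z^*$ that minimizes the sum of all cycle features of all probe states.

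We bound the number of edges needed to witness the features under $z^*$, following Coppersmith and Elkin (2006). In one product graph, perturb the edge lengths slightly so that shortest paths are unique, and list the at most $2n$ witnessing paths. Let $a_i$ count the edges of path $i$ that lie on no earlier path. For every two of these new edges, charge the ordered pair $(u,v)$ of their tails, with $u$ first on the path.

Two paths cannot charge the same pair. They would share their subpath from $u$ to $v$, and the edge leaving $u$ would not be new in the later one. Hence $\sum_i\binom{a_i}{2}\le N^2$, and Cauchy-Schwarz gives $\sum_i a_i=O(n^{3/2})$.

Fix the variables controlling these edges, in all $O(r)$ product graphs, as in $z^*$. Under any completion, each feature is at most its value under $z^*$. By minimality of the sum, it is equal to that value. ∎

We also fix, as in $z^*$, the other variables of every term that contains a fixed variable. By (1), for large $n$ each $g_i$ keeps at least $M/2$ untouched terms. **The distribution of Theorem 3 assigns the remaining variables uniformly at random.**

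### A Correlation Bound

A *cylinder intersection* is a set $B_1\cap\dots\cap B_\kappa$ of assignments, where membership in $B_j$ does not depend on group $j$. Circuits have unbounded fan-in AND and OR gates over literals. We use two known results, both for uniform inputs.

- **Babai, Nisan, and Szegedy (1992).** Every cylinder intersection $B$ satisfies $\bigl|\mathbb E[1_B(-1)^{G_m}]\bigr|\le e^{-m/4^\kappa}$.
- **Tal (2017).** For each $d$ there is $\alpha>0$ such that every Boolean function $f$ with a circuit of depth $d$ and size $T\ge2$ satisfies, for all $D$,
$$\sum_{|U|\ge D}\hat f(U)^2\le2\cdot2^{-\alpha D/\log^{d-1}T}.$$
Here $\hat f(U)=\mathbb E[f\chi_U]$ and $\chi_U(z)=(-1)^{\sum_{u\in U}z_u}$.

**Lemma 7 (Correlation).** *For all $\kappa\ge2$ and $d\ge1$ there is $\beta>0$ such that, if $A$ is accepted by a circuit of depth $d$ and size $T\ge2$, and $B$ is a cylinder intersection, then*
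$$\bigl|\mathbb E[1_A1_B(-1)^{G_m}]\bigr|\le2^{\kappa+1}\,2^{-\beta m/\log^{d-1}T}.$$

*Proof.* By the entropy bound on binomial sums, there is $\delta>0$, depending only on $\kappa$, such that at most $e^{m/(2\cdot4^\kappa)}$ subsets of the $\kappa m$ variables have size below $\delta m$. Split the Fourier expansion of $1_A$ at degree $\delta m$.

By Cauchy-Schwarz, the high-degree part contributes at most its $L_2$ norm. By Tal's bound, this is at most $\sqrt2\cdot2^{-\alpha\delta m/(2\log^{d-1}T)}$.

Each $\chi_U$ is a product of $\kappa$ signs, each depending on a single group. Fixing these signs partitions $B$ into at most $2^\kappa$ cylinder intersections, so $|\mathbb E[\chi_U1_B(-1)^{G_m}]|\le2^\kappa e^{-m/4^\kappa}$. Fourier coefficients of $1_A$ are at most 1 in absolute value, so the low-degree part contributes at most $2^\kappa e^{-m/(2\cdot4^\kappa)}$. Adding the two bounds proves the lemma. ∎

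### Proof of Theorem 3

Fix a network. A message reads at most $q$ cells and hence at most $q$ variables, so it misses one of the $\kappa=q+1$ groups. Assign it to the first group that it misses. This splits each aggregate into $\kappa$ *partial aggregates*. For a fixed history, the $j$-th one does not depend on group $j$.

The *record* of an assignment lists, for every probe state:

1. the iteration at which each derived atom becomes true, or that it never does;
2. all partial aggregates, layer by layer.

Since the cycle features are constant, the record determines the histories, and hence $e_1,\dots,e_r$.

**There are few records.** There are $O(n)$ derived atoms and $O(n)$ iterations, so the first item takes $O(n\log n)$ bits per probe state. Given the earlier entries, a partial sum has at most $2^{p+1}+1$ possible values. For a partial maximum, merge the messages that read the same cells by taking their maximum. Its value is then specified by a set of at most $q$ cells and their status, which leaves $n^{O(q)}$ possibilities. As $p\ge\log n$, at most $2^{O(rnkLp)}$ records occur.

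**Each record defines a simple set.** Fix a record $\rho$ that occurs. Let $A_\rho$ contain the assignments for which its first item is correct. To test membership, check for each probe state, stratum, iteration, and derived atom that the listed truth value is the one produced by the rules from the previously listed values. In each check, the derived and cycle predicates are constants. The rule bodies are fixed first-order formulas, so $A_\rho$ has a circuit of size $n^{O(1)}$ and of a depth $d$ that depends only on the extension.

Let $B_\rho$ contain the assignments for which every partial aggregate, computed from the history in $\rho$, has its listed value. This is a cylinder intersection. By induction on the layers, the assignments with record $\rho$ are exactly those in $A_\rho\cap B_\rho$.

**The choices are nearly uncorrelated with the correct turns.** Let $\emptyset\ne I\subseteq\{1,\dots,r\}$. Select $M/2$ untouched terms of one $g_i$ with $i\in I$, and condition on all other variables. This preserves circuit bounds and cylinder intersections, and turns $\bigoplus_{i\in I}g_i$ into $G_{M/2}$ or its negation. The $e_i$ are constant on each set $A_\rho\cap B_\rho$. Applying Lemma 7, averaging over the conditioning, and summing over the records gives
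$$\Bigl|\mathbb E\,(-1)^{\sum_{i\in I}(e_i+g_i)}\Bigr|\le2^{\,O(rnkLp)-\Omega(M/\log^{d-1}n)}.$$
Take $c=2\gamma+d+3$. By (1), if $kLp\le n/\log^c n$ and $n$ is large, the right side is at most $1/(2n)$. By (2), the coverage is at most
$$\Pr[\forall i:\ e_i=g_i]=2^{-r}\sum_{I\subseteq\{1,\dots,r\}}\mathbb E\,(-1)^{\sum_{i\in I}(e_i+g_i)}\le2^{-r}+\frac1{2n}\le\frac1n.\qquad∎$$

## A Matching Policy for Plain R-GNNs

Call a family of networks, one for each $n$, *small* if it uses max aggregation, weights shared by all layers, constant dimension, ReLU MLPs of constant size and depth, and integer embeddings of $O(\log n)$ bits. The MLPs may have more than one hidden layer, and the weights may depend on $n$. Rescaled smooth maximum and Mish activations converge to maximum and ReLU, so they can approximate the same values arbitrarily well on the finitely many states of size $n$.

We describe small networks as programs on a constant number of registers per embedding. For integers $u,v$ of absolute value at most $H=n^{O(1)}$ and a bit $b$,
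$$[u\le v]=\mathrm{ReLU}(v-u+1)-\mathrm{ReLU}(v-u),$$
$$bu=\mathrm{ReLU}(u-H(1-b))-\mathrm{ReLU}(-u-H(1-b)).$$
Messages and updates can therefore use linear arithmetic, comparisons, and case distinctions. An atom stays silent by sending $-H$, and minima are computed by negation. A large constant stands for $\infty$, and additions are capped at it. Every embedding keeps a copy of the program and loop counters, which permits shared weights. In $n$ layers, each coordinate learns its index by counting along the successor atoms.

**Theorem 8 (Plain R-GNNs Solve Navig-xy).** *There is a small R-GNN with $O(n\log^2n)$ layers whose policy solves every solvable instance of size $n$. Its plans are simple paths, and hence optimal when only one such path to the goal exists.*

*Proof.* **The value function.** Let $F$ be a forest that spans each component of the free cells and does not depend on the robot's position. A *port* is a pair $(v,\theta)$ of a cell and a direction. Let $\mathrm{rot}$ rotate directions by 90 degrees, and define
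$$\mathrm{next}(v,\theta)=\begin{cases}(v+\theta,\mathrm{rot}(-\theta))&\text{if }\{v,v+\theta\}\in F,\\(v,\mathrm{rot}(\theta))&\text{otherwise.}\end{cases}$$
The ports of each tree form a single cycle of this permutation. This holds for an isolated cell, and joining two trees composes the permutation with a transposition that merges their cycles.

Let $V(v)$ be the least number of applications of $\mathrm{next}$ that take some port of $v$ to a port of the goal. Suppose that $v$ is connected to the goal and differs from it. A minimizing port of $v$ is followed by a port of a neighbor $v'$, since otherwise it would not be minimizing. Hence $V(v')<V(v)$, and the policy reaches the goal along a simple path. It remains to compute $V$ at the robot's cell.

**Lookups.** Each column hosts a constant number of slots, each with a key, a value, and a query. A *lookup* gives every slot the least value whose key equals its query. It takes two layers. First, $\text{Cell}(x_i,y_i)$ copies the slots of $x_i$ to $y_i$. Then each atom $\text{Cell}(x,y)$ sends $x$ the values at $y$ that match its queries. In one layer, the Blocked atoms can also tell every column the status of its cell in a given row.

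We sweep the rows $j=0,\dots,n$, where row $n$ is an imaginary blocked row, and keep only rows $j-1$ and $j$ in the slots. Cells, edges, and ports are named by integers computed from their indices.

**Extending the forest.** Each stored cell carries a label that names its tree, and the cells of row $j$ start with fresh labels. The candidate edges join free cells within row $j$ or between the two rows, and there are at most $2n$ of them.

We add them by Borůvka rounds. With a constant number of lookups keyed by labels and edge names, every tree selects its least outgoing candidate edge, adds it to $F$, and points to the label at its other end. The only pointer cycles consist of two trees that selected the same edge, and there the smaller label becomes a root. Trees with no outgoing candidate are also roots. Pointer doubling then replaces each label by its root in $O(\log n)$ lookups.

Each round at least halves the number of trees with an outgoing candidate. A row therefore takes $O(\log^2n)$ layers.

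**Following the tour.** Call a port *$j$-final* if it belongs to the goal or points from row $j$ to row $j+1$. After row $j$, we keep an entry for each port of that row, and for the robot's four ports once its row has been reached. The entry gives the first $j$-final port on the forward orbit and the number of steps to it, or says that there is none. This part of the orbit depends only on edges already decided.

To pass from $j-1$ to $j$, make the $j$-final ports sinks. Every other port that lies in row $j$, or points from row $j-1$ to row $j$, gets a pointer of length 1 to its image under $\mathrm{next}$. The remaining stored ports keep their old entries, which skip no $j$-final port. This gives a pointer structure on $O(n)$ ports. Pointer doubling with addition of lengths finds each port's sink and distance, if it has one, in $O(\log n)$ lookups.

After row $n$, the only final ports reachable from the robot belong to the goal. The least of its four distances is $V$. One object passes it to the readout, and all others pass zero. ∎

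This network has $kLp=O(n\log^3n)$, so Theorem 3 is tight up to logarithmic factors. Plain R-GNNs can thus represent a general policy for Navig-xy when their depth grows with $n$, as it also does in the original construction for R-GNN[1]. The features of Definition 1 can improve on this product by at most a polylogarithmic factor.

## On the Depth of R-GNN[$t$]

**Theorem 9 (Optimal Values with Pairs).** *On solvable states of size $n$, the function $V^*$ is computed by a small R-GNN[2] with $O(\log^2n)$ layers, and by a small R-GNN[1] with $n+O(\log^2n)$ layers.*

*Proof.* **Indices.** For $t=1$, the diagonal pairs learn their indices in $n$ layers as before. For $t=2$, all triples generate $\triangle$ atoms, so a layer can square a matrix in the $(\min,+)$ semiring. After $\lceil\log n\rceil$ squarings, the pairs hold the directed distances along the successor relations. The index of an object is the largest finite distance into it. In both cases, the Cell and $\triangle$ atoms then tell every pair the sorts and indices of its members.

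From here on, the only $\triangle$ atoms used are
$$[i,l,j]:=\triangle(\langle x_i,y_l\rangle,\langle y_l,x_j\rangle,\langle x_i,x_j\rangle),$$
which exist for all $i,l,j$ when $t\ge1$. We may assume that $n$ is a power of two. Otherwise, pad the grid with blocked cells and let index $i\bmod n$ simulate index $i$, at a constant cost in dimension.

**Board operations.** A *board* is an $n\times n$ array whose entry $(i,j)$ is stored at $\langle x_i,x_j\rangle$. The atoms $[i,j,j]$ copy the obstacles, the robot, and the goal onto boards. A board can be shifted by any offset in two layers. For one axis, copy it to the pairs $\langle x_i,y_j\rangle$ and read it back through the atoms $[i,j,j']$ with the required $j'-j$. For the other, use the pairs $\langle y_i,x_j\rangle$.

For a power of two $s$, divide the boards into $s\times s$ tiles, and write $\bar\imath=s\lfloor i/s\rfloor$. Each pair computes these rounded indices in $O(\log n)$ layers by subtracting powers of two. We claim that all corresponding tiles of two boards $A$ and $B$ can then be multiplied in two layers. With indices modulo $n$:

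1. Copy $A(i,j)$ to $\langle x_i,y_{j+\bar\imath}\rangle$, and $B(i,j)$ to $\langle y_{i+\bar\jmath},x_j\rangle$.
2. Let $[i,l,j]$ send the sum of its first two arguments to the third, provided that $\bar l=\bar\imath+\bar\jmath$.

For $l=\bar\imath+\bar\jmath+\lambda$ with $0\le\lambda<s$, the message is $A(i,\bar\jmath+\lambda)+B(\bar\imath+\lambda,j)$. The minimum over $\lambda$ is the required $(\min,+)$ product, which we write $\otimes$.

**Merging tiles.** Give each tile of the maze six lists of $s$ *terminals*: its four sides, $s$ copies of the robot's cell, and $s$ copies of the goal. The last two lists consist of dummies if the respective cell is outside the tile. The *summary* of a tile is the matrix of distances within it between its terminals, with $\infty$ whenever a terminal is blocked or a dummy. All summaries together occupy 36 boards, and for $s=1$ they are computed locally.

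To merge four tiles into one of side $2s$, shift their summaries onto one of the four. There they form a block-diagonal matrix $D$ of order $24s$, stored on a constant number of boards. Let $E$ be 1 between terminals with equal offsets on facing sides, and $\infty$ elsewhere. Put
$$W=\min(D,\ D\otimes E\otimes D).$$
Every finite entry of a power of $W$ is the length of a walk in the large tile. A shortest path uses each of the $4s$ edges between the small tiles at most once, and $D$ has zero diagonal on free terminals. Hence $W^{4s}$ contains the exact distances, and it takes $\log(4s)$ squarings to compute.

Each $s\times s$ block of the new summary is a block of $W^{4s}$ or, for the robot and goal lists, a minimum of a constant number of such blocks. A constant number of shifts puts them in place.

There are $\log n$ levels of $O(\log n)$ layers each. At the last level, the entry of the robot-goal board at $\langle x_0,x_0\rangle$ is $V^*(S)$, and it is passed to the readout. ∎

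A plain R-GNN of dimension $O(n)$, with MLPs of polynomial size, can run the same program. It stores the pairs $\langle o,\cdot\rangle$ at $o$, and $\text{Cell}(x_i,y_l)$ simulates the atoms $[i,l,j]$ for all $j$. Given the indices as identifiers, it computes $V^*$ in $O(\log^2n)$ layers. Theorem 3 is therefore nearly tight for wide networks as well as deep ones.

The linear term for $t=1$ cannot be avoided, at any dimension.

**Theorem 10 (Depth of R-GNN[1]).** *An R-GNN[1] without identifiers whose policy solves all solvable instances of size $n$ has more than $n/12-2$ layers. This holds for every dimension, precision, and permutation-invariant aggregation.*

*Proof.* Suppose that $L\le n/12-2$. Block all rows except $y_0$, and let $S(i,j)$ be the state with the robot in column $i$ and the goal in column $j$. Put $a=\lfloor n/3\rfloor$ and $b=2a$. We show that
$$V(S(a+e,b))=V(S(b+e,a))\qquad\text{for }e=\pm1.\tag{3}$$
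The policy then moves in the same direction from $S(a,b)$ and $S(b,a)$. In one of them it moves away from the goal, and cannot succeed without repeating a cell.

Fix $e$. The *$\ell$-type* of a row is its name. The $\ell$-type of a column says, for each offset in $[-2\ell,2\ell]$, whether that column exists and whether it holds the robot or the goal. In both states of (3), the two ends, the robot, and the goal are at least $a-2\ge4L+2$ columns apart. So for $\ell\le L$, the two states have the same multiset of $\ell$-types of objects.

The $\ell$-type of a tuple lists the $\ell$-types of its members, and for every two columns among them, their signed offset if they are within distance 2, or "far" otherwise. Whether a tuple generates a given kind of atom depends only on its 0-type.

We claim that, after $\ell\le L$ layers, pairs of the same $\ell$-type have equal embeddings, within or across the two states. This is clear for $\ell=0$. Let $\langle u,v\rangle$ and $\langle u',v'\rangle$ have the same $(\ell+1)$-type. Every atom containing $\langle u,v\rangle$ is generated by $u$, $v$, and at most one further object $w$. We match these objects $w$ bijectively with objects $w'$. Rows are matched with themselves, and columns as follows.

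- If neither $u$ nor $v$ is a column, use any bijection that preserves $\ell$-types.
- If exactly one is a column, say $u$, translate the columns within distance 2 of $u$ to those around $u'$. This preserves $\ell$-types, and it extends to a type-preserving bijection of all columns.
- If both are columns, a column $w$ generates an atom with them only if all three are pairwise within distance 2. The same translation then suffices.

In each case, $(u,v,w)$ and $(u',v',w')$ have the same $\ell$-type whenever either generates an atom. By induction, the two pairs have the same current embedding and receive the same multiset of messages, which proves the claim. Summing over the diagonal pairs gives (3). ∎

## Conclusions

In Navig-xy, giving up pair embeddings forces the product of dimension, depth, and precision to be nearly linear in $n$. Identifiers, bounded pattern counts, regular cycle features, and recursive first-order unary predicates save at most logarithmic factors over a plain R-GNN. The parameter $t$ also matters: without identifiers, $t=1$ requires linear depth, while $t=2$ computes optimal values in depth $O(\log^2n)$.

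These results are asymptotic and concern representation, so they are consistent with the experiments of Ståhlberg, Bonet, and Geffner on small grids. They do not imply a saving in total work, since R-GNN[1] and R-GNN[2] both have $\Theta(n^3)$ atoms in this domain. Theorem 3 does not cover sums of unbounded precision, spectral features, counts of closed walks of unbounded length, or long cycles that are required to be simple. Whether these can replace pairs remains open. So does the question of whether a small plain R-GNN can compute $V^*$ itself in nearly linear depth.
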